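# Finding a Long Lasting Tile in One Pass Needs Nearly Cubic Memory or a Superpolynomially Long Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area of an itemset is its size times its frequency, and a largest tile is an itemset of maximum area. When the transactions of a stream are independent and identically distributed (i.i.d.), a large tile stays large, so one may hope that a small summary will find it by watching long enough. We show that polynomially long observation is not enough in general. For all constants $\gamma>0$, $\alpha\ge1$ and $C$, and all large $d$, there is a family of i.i.d. sources on $d$ items with the following property. On a random source of the family, every one-pass algorithm with $d^{3-\gamma}$ bits of memory fails, with high probability, to report even one itemset within a factor $\alpha$ of the largest area during the first $d^C$ transactions. The exponent is optimal: if transactions have at most $m$ items and at least one on average, then $\tilde O(m^3/\epsilon^2)$ bits and polynomially many transactions give a $(1-\epsilon)$-approximation, with no limit on computation time. The lower bound rests on a new general memory–sample theorem, which multiplies three sources of difficulty that can be verified separately.

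## 1 Introduction

Large tiles summarize a transaction database by a few itemsets that cover many of its entries [9]. Lam et al. [13] introduced the problem of mining them over a sliding window. The summary of their exact algorithm grows quickly with the window, so they prune it using estimates of future areas. They give two justifications. For i.i.d. transactions, the error probability of pruning vanishes as the observation period grows. For arbitrary transactions, a *long lasting* tile, which stays ahead by a factor two for long enough, is eventually retained.

Neither guarantee bounds the size of the summary. This leaves open the question that motivates them: how small can a summary be when the stream is stationary and the tile lasts a long time?

Consider a stream on $d$ items. An algorithm with $O(d)$ bits can test the $2^d$ itemsets one after another on fresh transactions, but it needs an exponentially long stream. An algorithm with $O(d^3)$ bits can store a sample, and needs only a polynomially long stream. We prove that the second memory bound is essentially necessary.

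- **Lower bound (Theorem 3).** Fix $\gamma>0$, $\alpha\ge 1$ and $C$. For large $d$ and a suitable random i.i.d. source, a one-pass algorithm with $d^{3-\gamma}$ bits reports no $\alpha$-approximate largest tile in its first $d^C$ transactions, except with probability $d^{-C}$. This holds even with unlimited computation and $d^C$ reported itemsets per step.
- **Upper bound (Theorem 1).** For transactions of length at most $m$ and mean length at least one, $O(\epsilon^{-2}m^3\log^2(ed/m))$ bits and polynomially many transactions give a $(1-\epsilon)$-approximation. The algorithm uses exhaustive search.

Thus, for $m=d^{\Omega(1)}$, the memory needed for a constant-factor approximation from polynomially many transactions is $m^{3\pm o(1)}$.

The usual two-party communication argument cannot give this lower bound. A party holding the first half of a long i.i.d. stream can compute a nearly largest tile and send it in $d$ bits. We must instead show that information about the tile does not accumulate in the memory over time.

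Section 4 gives the algorithm. Section 5 proves the general memory–sample theorem, constructs the hard sources, and derives the consequence for sliding windows.

## 2 Related Works

Liberty et al. [14] proved that row sampling is an essentially optimal sketch for itemset frequencies. Such a sketch must answer arbitrary queries, whereas a tile miner only has to name one good itemset. Garg et al. [4] proved multi-pass lower bounds for detecting a planted biclique in a stream of rows. For $d$ columns, $n$ samples and a planted set of $k$ columns, their one-pass bound is $\Omega(d^3/(nk^4\log d))$ bits. It decreases with $n$ and says nothing once $n\ge d^3$. To our knowledge, no nearly cubic bound was known for streams of arbitrary polynomial length with a persistent largest tile.

Raz [18] proved that parity learning needs quadratic memory or exponentially many samples. Later work covers sparse parities [11] and noisy parities [5, 21]. The general criterion of Garg, Raz and Tal [7] gives a memory bound $\Omega(k\ell)$ when, roughly, no set of samples of density $2^{-k}$ is correlated with a set of secrets of density $2^{-\ell}$. Our sources have correlated sets whose densities are both $d^{-O(1)}$, so this criterion cannot hold for them with both parameters large. Theorem 2 instead splits the secret into two parts and asks for a one-sided condition on each.

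Several ingredients come from earlier work. Stopping a computation when a likelihood ratio becomes large is the truncation idea of [19, 7]. The hybrid argument in Lemma 1 is close to that of Garg, Kothari and Raz [6], and tracking several memory states at once appears in the two-pass bound of [8]. Our index gadget starts from the Ruzsa–Szemerédi construction [20]. Its analysis borrows from stability arguments for intersecting families [2, 12]. The mask gadget is related to Feige's encoding of random constraints by bicliques [3].

## 3 Problem Definition

Let $\Sigma$ be an alphabet of $d$ items. A *source* is a distribution on transactions $T\subseteq\Sigma$, and its stream consists of independent draws. For an itemset $I$, put
$$f(I)=\Pr[I\subseteq T],\qquad A(I)=|I|\,f(I),\qquad A^*=\max_I A(I).$$
Note that $\mathbb E|T|/d\le A^*\le \mathbb E|T|$. The area $A_t(I)$ in the window of size $w$ ending at time $t$ is $|I|$ times the number of transactions of that window containing $I$.

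Closing an itemset never decreases its area. We allow algorithms to report itemsets that are not closed, which only strengthens the lower bound.

An algorithm *uses $S$ bits* if it reads the stream once and is in one of at most $2^S$ states after each transaction. Its next state is an arbitrary function of its state and the new transaction. Its report is an arbitrary function of its state. Both functions may also depend on the time and on a random tape, which are free of charge.

**Definition 1 (Long Lasting Tile Mining).** Given the stream of an unknown source and a factor $\alpha\ge1$, report an itemset $I$ with $A(I)\ge A^*/\alpha$.

We use Bernstein's inequality in the following form. Let $\bar Z$ be the average of $n$ i.i.d. variables in $[0,b]$ with mean at most $\mu$. For $0<\epsilon\le1$,
$$\Pr\big[|\bar Z-\mathbb E\bar Z|>\epsilon\mu\big]\le 2e^{-\epsilon^2\mu n/(3b)}.\tag{1}$$

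## 4 Algorithm

Among the transactions that contain one fixed item of a largest tile, at least a $1/m$ fraction contain the whole tile. Otherwise that item alone would have a larger area. Algorithm 1 therefore tries the items in turn. Let $n_0=\lceil c_0\epsilon^{-2}m^2\ln(ed/m)\rceil$ for a large absolute constant $c_0$, and let $n_1=2dmn_0$.

**Algorithm 1.** For each item $i\in\Sigma$:

1. Read $n_1$ transactions and store the first $n_0$ that contain $i$. If there are fewer, discard them and go to the next item.
2. Find an itemset $I_i\ni i$ of largest area in the stored sample, then discard the sample.
3. Estimate $A(I_i)$ on $n_1$ fresh transactions. Keep $I_i$ if its estimate is the best so far.

At the end, return the itemset kept.

**Theorem 1.** *Let $0<\epsilon<1$. Suppose that $|T|\le m$ always and $\mathbb E|T|\ge1$. With probability at least $2/3$, Algorithm 1 returns an itemset of area at least $(1-\epsilon)A^*$. It uses $O(\epsilon^{-2}m^3\log^2(ed/m))$ bits and $O(\epsilon^{-2}d^2m^3\log(ed/m))$ transactions.*

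*Proof.* There are at most $(ed/m)^m$ itemsets of size at most $m$. Hence a transaction takes $O(m\log(ed/m))$ bits, and the resource bounds follow.

Let $i$ belong to an optimal itemset. Then $1/(dm)\le A^*/m\le f(\{i\})\le A^*$. In the phase of $i$, Step 1 collects $n_0$ transactions except with probability $e^{-n_0/4}$. They are independent draws conditioned on containing $i$.

Under this conditioning, an itemset $I\ni i$ has area $A(I)/f(\{i\})$. Apply (1) with $b=m$, $\mu=A^*/f(\{i\})\ge1$ and accuracy $\epsilon/4$. A union bound over itemsets gives $A(I_i)\ge(1-\epsilon/2)A^*$ with probability at least $0.9$.

By (1) again, all estimates in Step 3 are within $\epsilon A^*/4$, except with probability $2d\,e^{-\epsilon^2n_0/24}\le0.1$. The returned itemset then has area at least $(1-\epsilon)A^*$. ∎

## 5 Theoretical Analysis

We hide a tile so that three difficulties arise together. About $d$ useful transactions must be compared before the tile becomes visible. Only about one transaction in $d$ is useful, and the algorithm cannot tell which. Each transaction carries about $d$ random signs, and the algorithm cannot tell which few of them matter. We first prove, in a general setting, that such difficulties multiply.

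### 5.1 Detection Bound

Let $P$ be a distribution with full support on a finite set of samples. A secret $\theta=(j,z)$ is uniform in a finite product $\mathcal J\times\mathcal Z$. It defines a distribution
$$P_\theta(y)=P(y)\,(1+M_\theta(y)),\qquad 0\le 1+M_\theta\le B.$$
Each $j$ has a set of *relevant* samples, and $M_{j,z}(y)=0$ when $y$ is not relevant to $j$.

An algorithm with $S$ bits reads $y_1,\dots,y_n$ and accepts or rejects. In the *planted* experiment the samples are drawn independently from $P_\theta$. In the *null* experiment they are drawn independently from $P$, and are independent of $\theta$. Below, $\mathbb E_y$ always refers to $P$.

The integers $B\ge2$ and $\kappa\ge1$ are fixed, and implicit constants in this subsection depend only on them. We assume $\log_2^2n\le u\le S$ and three hypotheses.

- **(H1)** For every $j$ and every $F:\mathcal Z\to[0,2^u]$ of mean at most 1, we have $\mathbb E_y\,|\mathbb E_z F(z)M_{j,z}(y)|\le\varepsilon$.
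- **(H2)** For every function $F$ from samples to $[0,2^u]$ of mean at most 1, we have $\mathbb E_j\max_z|\mathbb E_yF(y)M_{j,z}(y)|\le\varepsilon$.
- **(H3)** With probability at least $1-\varepsilon$ in the null experiment, every $\kappa$ of the $n$ samples are simultaneously relevant to at most a fraction $\varphi^\kappa$ of $\mathcal J$.

We fix the random tape and may assume that $n$ is large. States at different times are regarded as distinct, and $s_0,\dots,s_n$ is the computation path. Let $h(s',s)$ and $h_\theta(s',s)$ be the probabilities of going from state $s'$ to state $s$ on samples from $P$ and $P_\theta$. Put
$$D=\left\lfloor \frac{u}{(3\kappa+2)\log_2B}\right\rfloor .$$
The path is *calm up to $\tau$* if $h_\theta(s_t,s_{t'})\le B^{2D}h(s_t,s_{t'})$ for all $t<t'\le\tau$.

For a set $R$ of times, the *$R$-record at time $t$* consists of $s_t$ and the pairs $(s_{i-1},y_i)$ with $i\in R$ and $i\le t$. The first lemma says that short records of calm paths look as they do in the null experiment.

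**Lemma 1.** *Fix $j$, a time $\tau\le n$, and $R\subseteq[\tau]$ with $|R|\le\kappa$. For every event $\mathcal E$ determined by the $R$-record at time $\tau$,*
$$\Pr_{\rm planted}[\mathcal E\text{ and calm up to }\tau-1\mid j]\le\Pr_{\rm null}[\mathcal E]+2n\varepsilon .$$

*Proof.* Let $p_t(\rho)$ be the null probability that the record at time $t$ is $\rho$. Let $q_t(\rho,z)$ be the probability under $P_{j,z}$ that the record is $\rho$ and the path is calm up to $t$.

The probability of a record is a product of at most $\kappa+1$ transition probabilities between states of the path and at most $\kappa$ probabilities of single samples. If $q_t(\rho,z)>0$, these states lie on a calm path. Therefore
$$q_t(\rho,z)\le B^{2D(\kappa+1)+\kappa}p_t(\rho)\le2^up_t(\rho).$$

Write $\bar q_t=\mathbb E_zq_t$. Apply (H1) to $F=q_t(\rho,\cdot)/\max\{\bar q_t(\rho),p_t(\rho)\}$ and sum over $\rho$. This gives
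$$\sum_\rho\mathbb E_y\,|\mathbb E_zq_t(\rho,z)M_{j,z}(y)|\le2\varepsilon.\tag{2}$$

The *excess* of one measure over another is the sum of the positive parts of their differences. Let $e_t$ be the excess of $\bar q_t$ over $p_t$, so $e_0=0$. On paths calm up to $t$, the pair $(\rho,y_{t+1})$ has planted measure
$$P(y)\big(\bar q_t(\rho)+\mathbb E_zq_t(\rho,z)M_{j,z}(y)\big).$$
By (2), its excess over the null measure $P(y)p_t(\rho)$ is at most $e_t+2\varepsilon$.

The next record is a function of this pair. Neither applying a function nor discarding planted paths increases the excess. Thus $e_{t+1}\le e_t+2\varepsilon$. Omitting the discarding at the last step proves the lemma. ∎

The next lemma uses this similarity to show that the path stays calm.

**Lemma 2.** *In the planted experiment, the path fails to be calm up to $n$ with probability $O\big(n(S\varphi/u^2)^\kappa+n^{\kappa+2}\varepsilon+1/n\big)$.*

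*Proof.* Let $s'y$ denote the state reached from $s'$ on sample $y$. Call this step a *jump toward* a later state $s$ if $h(s'y,s)>2^uh(s',s)$. Since $\mathbb E_yh(s'y,s)=h(s',s)$, a null step is such a jump with probability at most $2^{-u}$.

Define $F_{s',s}(y)=h(s'y,s)/h(s',s)$, except that $F_{s',s}(y)=0$ if the step is a jump or $h(s',s)=0$. Call $j$ *exposed at $(s',s)$* if
$$\max_z|\mathbb E_yF_{s',s}(y)M_{j,z}(y)|>1/n.$$
By (H2) and Markov's inequality, at most a fraction $n\varepsilon$ of $\mathcal J$ is exposed at any given pair.

Suppose that calmness first fails at time $\tau$. Let $X_\tau$ count the steps $i\le\tau$ that are jumps toward $s_\tau$ and whose sample is relevant to $j$. There are three cases.

*Case 1: $j$ is exposed at $(s_{i-1},s_\tau)$ for some $i\le\tau$.* For fixed $i$ and $\tau$, this has null probability at most $n\varepsilon$, because $j$ is independent of the null path. Apply Lemma 1 with $R=\{i\}$, average over $j$, and sum over $i$ and $\tau$. This case has probability at most $3n^3\varepsilon$.

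*Case 2: $X_\tau\ge D$.* Fix $\tau$ and put $J=\lceil4S/u\rceil\le5S/u$. A null path makes $J$ jumps toward a given state with probability at most $(n2^{-u})^J\le2^{-2S}$. Hence, except with probability $2^{-S}$, it makes fewer than $J$ jumps toward each state at time $\tau$. Together with (H3), this gives
$$\mathbb E_{\rm null}\binom{X_\tau}{\kappa}\le(5S\varphi/u)^\kappa+n^\kappa(\varepsilon+2^{-S}).$$

For fixed $j$ and a set $R$ of $\kappa$ times, the $R$-record at time $\tau$ determines whether all steps of $R$ are counted in $X_\tau$. Summing Lemma 1 over $R$ and averaging over $j$ gives
$$\mathbb E_{\rm planted}\Big[\binom{X_\tau}{\kappa}\mathbf 1_{\text{calm up to }\tau-1}\Big]\le\mathbb E_{\rm null}\binom{X_\tau}{\kappa}+2n^{\kappa+1}\varepsilon .$$
Divide by $\binom D\kappa=\Omega(u^\kappa)$ and sum over $\tau$. Since $S\ge\log_2^2n$, this case satisfies the stated bound.

*Case 3: neither of the above holds.* Fix $\theta$, times $t<\tau$, and states $s'$ and $s$ at these times. Run the algorithm from $s_t=s'$ under $P_\theta$. Let $Y_i$ count the relevant jumps toward $s$ among steps $t+1,\dots,i$. Define
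$$W_i=h(s_i,s)\,B^{-Y_i}(1+1/n)^{-(i-t)},$$
except that $W_i=0$ if $j$ is exposed at $(s_{i'},s)$ for some $t\le i'<i$.

We check that $W_i$ is a supermartingale. On a jump, $(1+M_\theta(y))B^{-\mathbf 1[y\text{ relevant}]}\le1$. So if $j$ is not exposed at $(s_i,s)$, then
$$\mathbb E_y\Big[(1+M_\theta(y))\,h(s_iy,s)\,B^{-\mathbf 1[\text{relevant jump}]}\Big]\le h(s_i,s)\big(1+\mathbb E_yF_{s_i,s}M_\theta\big)\le(1+1/n)\,h(s_i,s).$$

It follows that the probability of reaching $s$ with no exposure and fewer than $D$ relevant jumps is at most $eB^Dh(s',s)$. If the pair $(s',s)$ violates calmness, this is less than $eB^{-D}h_\theta(s',s)$. Sum over $s$, average over $s'$ and $\theta$, and sum over $t$ and $\tau$. This case has probability at most $en^2B^{-D}=O(1/n)$. ∎

**Theorem 2.** *Fix integers $B\ge2$ and $\kappa\ge1$. Suppose that (H1)–(H3) hold and $\log_2^2n\le u\le S$. For every algorithm with $S$ bits, the planted and null acceptance probabilities differ by*
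$$O\big(n(S\varphi/u^2)^\kappa+n^{\kappa+2}\varepsilon+1/n\big).$$

*Proof.* Apply Lemma 1 with $R=\emptyset$ and $\tau=n$ to acceptance and to rejection. Add the bound of Lemma 2 and average over the random tape. ∎

### 5.2 Hiding an Index in a Wide Tile

A *gadget* is a finite binary matrix with a probability measure on its rows and one on its columns. We view each row as a set of columns. The *frequency* of a column set is the measure of the rows containing it. Its *score* is its frequency times its measure. A column set is *closed* if it is an intersection of rows, the empty intersection being the set of all columns.

We need a gadget with many wide column sets, each controlled by its own random sign and each of nearly maximum score. The difficulty is to exclude unintended sets of higher score. We use two published results.

- **Behrend [1].** There is a set $\Gamma\subseteq\mathbb Z_{N_0}$ of size $N_0^{1-o(1)}$ in which $x+x'=2x''$ implies $x=x'=x''$. (Take a progression-free subset of $[\lfloor N_0/2\rfloor]$.)
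- **Park and Pham [17].** For some $K=O(\log N_0)$ the following holds. Let $\mathcal A$ be a nonempty increasing family containing at most half of the subsets of an $N_0$-element set. Then there is a family $\mathcal G$ with $\sum_{E\in\mathcal G}K^{-|E|}\le1/2$ such that every member of $\mathcal A$ contains a member of $\mathcal G$.

Fix $\beta,\eta\in(0,1/2]$. Put $L=\lceil N_0^{\beta/2}\rceil$ and $p=1/(2L)$. Draw a pair $(x,X)$ by choosing $x$ uniformly in $\mathbb Z_{N_0}$ and putting each element of $x+\Gamma$ in $X$ independently with probability $p$. Draw $(v,Y)$ in the same way, using $v-\Gamma$. For every $j\in\mathbb Z_{N_0}$,
$$\Pr[j\in X]=\Pr[j\in Y]=\psi,\qquad \psi=p|\Gamma|/N_0=p^{1+o(1)}.$$

Two families are *cross-intersecting* if each member of one meets each member of the other. The next lemma shows that a pair of large weight is essentially the pair of all sets through one point.

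**Lemma 3.** *Let $N_0$ be large in terms of $\beta$ and $\eta$. Let $\mathcal A,\mathcal B$ be increasing cross-intersecting families with $\Pr[X\in\mathcal A]\Pr[Y\in\mathcal B]>\psi^2/4$. Put $a_j=\Pr[X\in\mathcal A\mid j\in X]$ and $b_j=\Pr[Y\in\mathcal B\mid j\in Y]$. Then some $j$ has $a_j,b_j>0$ and*
$$\Pr[X\in\mathcal A]\le\psi\,a_jb_j^{-\eta},\qquad\Pr[Y\in\mathcal B]\le\psi\,b_ja_j^{-\eta}.$$
*In particular, the product of these two probabilities is at most $\psi^2$.*

*Proof.* Let $\mu_p$ be the law of a subset that contains each element independently with probability $p$. Any increasing cross-intersecting families satisfy
$$\mu_p(\mathcal A')\le\mu_{1/2}(\mathcal A')\le1-\mu_{1/2}(\mathcal B')\le(1-\mu_p(\mathcal B'))^L.\tag{3}$$
The middle inequality holds because a set is disjoint from its complement. The last holds because the union of $L$ independent $\mu_p$-sets has law $\mu_{p'}$ with $p'\le1/2$.

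Both $X$ and $Y$ are stochastically dominated by $\mu_p$. The same is true outside $j$ after conditioning on containing $j$. On the ground set $\mathbb Z_{N_0}\setminus\{j\}$, apply (3) to $\{E:E\in\mathcal A\}$ and $\{E:E\cup\{j\}\in\mathcal B\}$, and then symmetrically. For every $j$ we obtain
$$\Pr[X\in\mathcal A]\le\psi a_j+(1-b_j)^L,\qquad\Pr[Y\in\mathcal B]\le\psi b_j+(1-a_j)^L.\tag{4}$$

The quantity $(1-p^{2/3})^{L-1}$ is smaller than every fixed power of $p$. By (3) and the hypothesis, $\Pr[X\in\mathcal A]$ and $\Pr[Y\in\mathcal B]$ are therefore both below $p^{2/3}$. Hence both exceed $\psi^2p^{-2/3}/4=p^{4/3+o(1)}$.

By (3), one of the families has $\mu_{1/2}$-measure at most $1/2$. The argument is symmetric, so let it be $\mathcal A$, and take its Park–Pham cover. The cover has at most $K$ singletons, and its other members satisfy $\sum p^{|E|}\le(Kp)^2$. Thus
$$p^{4/3+o(1)}\le\Pr[X\in\mathcal A]\le K\psi\max_ja_j+(Kp)^2.$$
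Since $K=p^{-o(1)}$, some $j$ has $a_j\ge p^{1/3+o(1)}\ge p^{2/3}$. The second inequality of (4) then gives $b_j\ge p^{2/3}$ as well.

Consequently $(1-b_j)^L\le\eta\psi a_j(1-b_j)$. Since $1+\eta(1-b_j)\le b_j^{-\eta}$, the first claim follows from (4). The second is symmetric. ∎

Fix $N_0$ large enough for Lemma 3 and for $\psi\ge N_0^{-\beta}$. For $\ell\ge1$ put
$$Q=\mathbb Z_{N_0}^\ell,\qquad N=|Q|,\qquad\pi=\psi^\ell\ge N^{-\beta}.$$

The *index gadget* is defined as follows. A row consists of $\ell$ independent pairs $(x_i,X_i)$ and an independent uniform function $\sigma:Q\to\{\pm1\}$. A column consists of $\ell$ independent pairs $(v_i,Y_i)$. Write $x,v\in Q$ for the vectors, and put $X=\prod X_i$ and $Y=\prod Y_i$. The row contains the column if and only if

1. $X\cap Y\ne\emptyset$, and
2. no $j\in X$ has both $\sigma(j)=-1$ and $v=2j-x$.

Let $U_j$ be the set of columns with $j\in Y$. It has measure $\pi$, and also $\Pr[j\in X]=\pi$.

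**Lemma 4.** *In the index gadget:*

*(a) every row with $j\in X$ and $\sigma(j)=1$ contains $U_j$;*

*(b) every column set has score at most $(1+3\eta)^2\pi^2/2$;*

*(c) there are at most $2^{N+\ell2^{N_0}}$ closed sets.*

*Proof.* (a) For a column of $U_j$, the first condition holds. Suppose that $v=2j'-x$ with $j'\in X$. Then $(j-x)+(v-j)=2(j'-x)$, and all three differences lie in $\Gamma^\ell$. Thus $j'=j$, and the second condition holds too.

(b) Let $U$ be a column set. Let $\mathcal A_i$ consist of the sets that meet $Y_i$ for every column of $U$. Let $\mathcal B_i$ consist of the sets that meet every member of $\mathcal A_i$. Rows containing $U$ have $X_i\in\mathcal A_i$ for all $i$, and columns of $U$ have $Y_i\in\mathcal B_i$ for all $i$. The score of $U$ is therefore at most
$$\prod_i\Pr[X_i\in\mathcal A_i]\Pr[Y_i\in\mathcal B_i].$$

Each factor is at most $\psi^2$, so we are done if one is at most $\psi^2/4$. Otherwise Lemma 3 supplies a point in each coordinate. Let $j\in Q$ be the vector of these points, and let $a$ and $b$ be the products of the corresponding conditional probabilities.

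The score is at most $\pi^2(ab)^{1-\eta}$, so we may assume $a,b\ge1/4$. The rows that contain $U$ and have $j\notin X$ then have measure at most
$$\pi ab^{-\eta}-\pi a\le(4^\eta-1)\pi\le2\eta\pi.$$
Likewise $U\setminus U_j$ has measure at most $2\eta\pi$.

Let $\zeta\pi$ be the measure of $U\cap U_j$. Given $j\in Y$, the vector $v$ is uniform in $j+\Gamma^\ell$. So the columns of $U$ use at least a fraction $\zeta$ of these vectors. Given $j\in X$, the vector $2j-x$ is uniform in the same set, and $\sigma(j)=-1$ with probability $1/2$. Such a row therefore contains $U$ with probability at most $1-\zeta/2$. The score is at most
$$\pi^2(1-\zeta/2+2\eta)(\zeta+2\eta)\le(1+3\eta)^2\pi^2/2.$$

(c) An intersection of rows is described by a set of forbidden vectors $v$ and, for each $i$, a family of permitted sets $Y_i$. ∎

### 5.3 Hard Sources

We need one more gadget, $H(G,q)$, for $q\ge2$. Its rows are uniform elements of $[G]\times[q]$, viewed as a position and a label. Its columns are uniform $(q-1)$-tuples of such elements. A row contains the columns in which it does not occur.

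This gadget has at most $2^{Gq}$ closed sets. A column set of frequency $b$ has measure at most $(1-b)^{q-1}$. Hence every score is at most $q^{-1}(1-1/q)^{q-1}$. For any function $g:[G]\to[q]$, the columns avoiding the graph of $g$ have measure $(1-1/q)^{q-1}$, and every row on that graph contains them.

**Parameters.** Fix $\gamma\in(0,1]$, $\alpha\ge1$ and an integer $C\ge1$. Define, in this order,
$$\delta=\frac{\gamma}{12},\quad c=\lceil\log_2 (30\alpha)\rceil,\quad B=2^c,\quad\kappa=\Big\lceil\frac{8C}\delta\Big\rceil,\quad r=\Big\lceil\frac{4C\kappa(\kappa+5)}{\delta^2}\Big\rceil .$$
Choose $N_0$ for $\eta=1/(10cr)$ and $\beta=\delta/(2cr)$. From now on, implicit constants may depend on all these numbers, and $d$ is large. Let $N$ be the largest power of $N_0$ not exceeding $d^{1-2\delta}$, and put
$$G=\lceil d^\delta\rceil,\qquad q=\lceil d^{(1-4\delta)/r}\rceil .$$
Then $Gq=O(d^{2\delta})=O(N)$ and $q^r=\Theta(d^{1-4\delta})$.

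**Samples.** Take the product of the following gadgets:

- $cr$ index gadgets with $|Q|=N$;
- $cr$ *mask gadgets* $H(N,2)$, with labels written $\pm1$;
- $r$ *selector gadgets* $H(G,q)$.

A row of the product contains a column if it does so in every factor. The samples $y$ are the rows, $P$ is their product measure, and $\nu$ is the product measure on columns. In a sample, let $(X^{(i)},\sigma_i)$ be the set and the signs of the $i$-th index gadget. Let $(t_i,\omega_i)$ be the position and the label in the $i$-th mask gadget.

**Secrets.** The part $j$ consists of indices $j_1,\dots,j_{cr}\in Q$ and functions $g_1,\dots,g_r:[G]\to[q]$. The part $z$ consists of functions $z_1,\dots,z_{cr}:[N]\to\{\pm1\}$. A sample is relevant to $j$ if its $i$-th selector row lies on the graph of $g_i$ for all $i\le r$.

Split $[cr]$ into groups $\Delta_1,\dots,\Delta_c$ of size $r$, and define
$$\xi_l=\prod_{i\in\Delta_l}\mathbf 1[j_i\in X^{(i)}]\;\sigma_i(j_i)\,\omega_i\,z_i(t_i),\qquad M_\theta=\mathbf 1[y\text{ relevant to }j]\Big(\prod_{l=1}^c(1+\xi_l)-1\Big).$$
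Then $0\le1+M_\theta\le B$. Averaging over the signs gives $\mathbb E_yM_\theta=0$, so $P_\theta$ is a distribution.

Let $U_\theta$ be the product of the sets $U_{j_i}$ and the sets of columns avoiding the graphs of the $z_i$ and the $g_i$. Its measure is
$$\lambda=(\pi/2)^{cr}(1-1/q)^{(q-1)r}.$$
Consider the relevant rows with $j_i\in X^{(i)}$, $\sigma_i(j_i)=1$ and $\omega_i=z_i(t_i)$ for all $i$. They contain $U_\theta$ and have $1+M_\theta=B$. Their $P$-measure is
$$f_0=(\pi/4)^{cr}q^{-r}.$$
Since $\pi^{2cr}\ge d^{-\delta}$, we have $\lambda=\Omega(d^{-\delta})$ and
$$A_0:=5d\lambda f_0=\Omega(d^{1-\delta}q^{-r})=\Omega(d^{3\delta}).\tag{5}$$

**Transactions.** We choose $d$ columns, with repetitions allowed, as the items. The transaction of a row is the set of items it contains. In this way $P$ and each $P_\theta$ become sources.

**Lemma 5.** *The items can be chosen so that the source $P$ has $A^*\le A_0$ and every source $P_\theta$ has $A^*\ge3\alpha A_0$.*

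*Proof.* Draw the items independently from $\nu$. A *box* is a product of closed sets, one from each gadget. There are $2^{O(N)}$ boxes and $2^{O(N)}$ secrets. Only $2^{O(Gq)}$ boxes restrict the selector gadgets alone.

A binomial variable of mean $\mu$ exceeds $2\mu+t$ with probability at most $e^{-t}$. It falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Since $d\lambda/N\to\infty$, some choice of items has the following properties.

1. Every box $U$ contains at most $2d\nu(U)+O(N)$ items.
2. Every box $U$ restricting only selector gadgets contains at most $2d\nu(U)+O(Gq)$ items.
3. Every $U_\theta$ contains at least $d\lambda/2$ items.

By Property 3, the source $P_\theta$ has $A^*\ge(d\lambda/2)Bf_0=BA_0/10\ge3\alpha A_0$.

Now consider a nonempty itemset $I$ under $P$. Let $U$ be the product of the closures of its projections. This box contains $I$ and has the same frequency. Scores multiply over the factors, so Lemma 4(b) and the score bound for $H$ give
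$$f(I)\,\nu(U)\le(1+3\eta)^{2cr}\lambda f_0\le2\lambda f_0.$$

Let $U'\supseteq U$ keep only the restrictions in the selector gadgets. If $\nu(U')\le1/d$, Property 2 gives $A(I)\le|I|=O(d^{2\delta})\le A_0$.

Otherwise each selector factor of $U$ has measure above $1/d$, and hence frequency at most $\ln d/(q-1)$. Thus $f(I)\le(2\ln d/q)^r$. Property 1 and (5) give
$$A(I)\le4d\lambda f_0+O\big(d^{1-2\delta}q^{-r}\ln^rd\big)\le A_0.\qquad∎$$

**Lemma 6.** *Let $n=d^{4C}$, $u=\lfloor d^{1-3\delta}\rfloor$ and $\varphi=d^{-(1-5\delta)}$. Then (H1)–(H3) hold with $\varepsilon=O(n^{-\kappa-3})$.*

*Proof.* Let $F$ map a Boolean cube to $[0,2^u]$. The hypercontractive inequality [15, 16] states that $\sum_E(b-1)^{|E|}\hat F(E)^2\le\|F\|_b^2$ for $1\le b\le2$. With $b=1+1/u$ we have $\|F\|_b^b\le2\,\mathbb EF$, so $\|F\|_b\le1+2\,\mathbb EF$. If $E$ is uniform among $N^k$ distinct sets of size $k\ge r$, Cauchy–Schwarz gives
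$$\mathbb E_E|\hat F(E)|\le(u/N)^{k/2}(1+2\,\mathbb EF)\le(u/N)^{r/2}(1+2\,\mathbb EF).\tag{6}$$

Expand $M_\theta$ into $B-1$ terms, one for each nonempty union $\Delta$ of groups.

For (H1), view a term as a function of $z$. It is the character $\prod_{i\in\Delta}z_i(t_i)$ times a coefficient of absolute value at most 1. The positions $t_i$ are independent and uniform. By (6), the term contributes at most $3(u/N)^{r/2}$.

For (H2), condition on everything in $y$ except the functions $\sigma_i$. The term is now the character $\prod_{i\in\Delta}\sigma_i(j_i)$ times a coefficient of absolute value at most 1. For every $z$, its correlation with $F$ is bounded by the absolute value of the same Fourier coefficient of the restricted function. Average over the uniform indices $j_i$ using (6), and then over the conditioning. The term again contributes at most $3(u/N)^{r/2}$.

Thus (H1) and (H2) hold with error $3B(u/N)^{r/2}=O(d^{-\delta r/2})=O(n^{-\kappa-3})$.

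For (H3), the probability that some two of the $n$ samples have equal positions in at least $\delta r/\kappa$ selector gadgets is at most
$$n^22^rG^{-\delta r/\kappa}=O(n^{-\kappa-3}).$$
Suppose that this does not happen. Among any $\kappa$ samples, each then has at least $(1-\delta)r$ selector positions shared with none of the others. The values of the functions $g_i$ at these positions are independent and uniform. So all $\kappa$ samples are relevant with probability at most $q^{-(1-\delta)r\kappa}\le\varphi^\kappa$. ∎

### 5.4 Long Lasting Tiles

We can now prove the main result.

**Theorem 3.** *Fix $\gamma\in(0,1]$, $\alpha\ge1$ and an integer $C\ge1$. For all large $d$, there is a finite family of sources on $d$ items, each with $A^*\ge d^{\gamma/12}$, with the following property.*

*Let a one-pass algorithm use at most $d^{3-\gamma}$ bits and report at most $d^C$ itemsets after each transaction. Run it on a uniformly random source of the family. With probability at least $1-d^{-C}$, every itemset $I$ reported during the first $d^C$ transactions has $A(I)<A^*/\alpha$.*

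*Proof.* Take the sources $P_\theta$, indexed by $\theta$. The bound on $A^*$ follows from Lemma 5 and (5).

Suppose that an algorithm violates the conclusion. Then there are a time $t\le d^C$ and a position in the reported list such that the itemset $I$ found there has $A(I)\ge A^*/\alpha\ge3A_0$ with probability at least $d^{-3C}$.

We build a detector. It converts its samples into transactions and runs the algorithm up to time $t$. It then keeps only $I$ and estimates $A(I)$ on $d^3$ fresh transactions. It accepts if the estimate exceeds $2A_0$. The second stage needs $d+O(\log d)$ bits, so the detector uses $S=\lfloor d^{3-\gamma}\rfloor$ bits. It reads at most $n=d^{4C}$ samples.

By Hoeffding's inequality, the estimate is off by 1 or more with probability at most $2e^{-2d}$. In the null experiment every area is at most $A_0$, and $A_0\ge1$, so the detector accepts with probability at most $2e^{-2d}$. In the planted experiment it accepts with probability at least $d^{-3C}/2$.

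On the other hand, the parameters of Lemma 6 give
$$S\varphi/u^2=O\big(d^{\,3-12\delta-(1-5\delta)-(2-6\delta)}\big)=O(d^{-\delta}).$$
Since $\delta\kappa\ge8C$, Theorem 2 bounds the difference of the acceptance probabilities by $O(d^{-4C})$. This is a contradiction for large $d$. ∎

The theorem applies to the sliding window problem of [13], whatever form the summary takes.

**Corollary 1.** *Fix $\gamma,\alpha,C$ as above and let $d^2\le w\le d^C$. There is a family of sources such that, for a random member and any algorithm as in Theorem 3, the following holds with probability $1-o(1)$ at all times $w\le t\le d^C$. One fixed itemset has area $(1-o(1))\max_IA_t(I)$, while every reported itemset has area below $\max_IA_t(I)/\alpha$.*

*Proof.* Use Theorem 3 with $2\alpha$ in place of $\alpha$. Apply (1) with $b=d$, $\mu=A^*\ge d^{\gamma/12}$ and $\epsilon=1/\ln d$. A union bound over $2^d$ itemsets and $d^C$ times shows that, with probability $1-o(1)$, all of them satisfy $|A_t(I)/w-A(I)|\le A^*/\ln d$. Both claims follow. ∎

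**Corollary 2.** *Fix $\alpha>1$, and let $m\le d$ with $m=d^{\Omega(1)}$. Consider sources with $|T|\le m$ and $\mathbb E|T|\ge1$, and one-pass algorithms that read polynomially many transactions in $d$. To solve the problem of Definition 1 with probability $2/3$, $O(m^3\log^2(ed/m))$ bits suffice. For every fixed $\gamma>0$ and large $d$, $m^{3-\gamma}$ bits do not.*

*Proof.* The first claim is Theorem 1. For the second, apply Theorem 3 to $m$ of the items. Its sources have $\mathbb E|T|\ge A^*\ge1$, and a polynomial in $d$ is bounded by a polynomial in $m$. ∎

## 6 Conclusions and Future Works

We determined the memory exponent for approximating the largest tile of a worst-case i.i.d. source in one pass over a polynomially long stream. For $m=d^{\Omega(1)}$, long observation removes the dependence on the alphabet size up to logarithmic factors. It cannot reduce the cubic dependence on the transaction length, even for an arbitrarily large constant approximation factor. A pruning rule that guarantees a polynomially smaller summary must therefore assume more than stationarity and persistence.

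The lower bound is asymptotic and its constants are very large, so it does not describe typical data sets. Three questions remain. The first is the exact stream length needed with subcubic memory, which lies between superpolynomial and exponential. The second is the trade-off for approximation factors that grow polynomially with $d$. The third is whether the bound survives several passes over a long stream.

## References

1. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32, 1946.
2. D. Ellis, N. Keller, N. Lifshitz. Stability versions of Erdős–Ko–Rado type theorems via isoperimetry. *J. Eur. Math. Soc.* 21, 2019.
3. U. Feige. Relations between average case complexity and approximation complexity. STOC 2002.
4. S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
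5. S. Garg, P. K. Kothari, P. Liu, R. Raz. Memory-sample lower bounds for learning parity with noise. arXiv:2107.02320.
6. S. Garg, P. K. Kothari, R. Raz. Time-space tradeoffs for distinguishing distributions and applications to security of Goldreich's PRG. arXiv:2002.07235.
7. S. Garg, R. Raz, A. Tal. Extractor-based time-space lower bounds for learning. STOC 2018.
8. S. Garg, R. Raz, A. Tal. Time-space lower bounds for two-pass learning. CCC 2019.
9. F. Geerts, B. Goethals, T. Mielikäinen. Tiling databases. Discovery Science 2004.
10. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
11. G. Kol, R. Raz, A. Tal. Time-space hardness of learning sparse parities. STOC 2017.
12. A. Kupavskii, D. Zakharov. Spread approximations for forbidden intersections problems. *Adv. Math.* 445, 2024.
13. H. T. Lam, W. Pei, A. Prado, B. Jeudy, É. Fromont. Mining top-k largest tiles in a data stream. ECML PKDD 2014.
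14. E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space lower bounds for itemset frequency sketches. PODS 2016.
15. A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.
16. R. O'Donnell. *Analysis of Boolean Functions*, Chapters 9–10. Cambridge University Press, 2014.
17. J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* 37, 2024.
18. R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS 2016.
19. R. Raz. A time-space lower bound for a large class of learning problems. FOCS 2017.
20. I. Z. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.
21. *An optimal memory lower bound for learning parity with noise.* arXiv:2612.49123.
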